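# Mediated Remote Synchronization of Kuramoto–Sakaguchi Oscillators: a Sharp Threshold for Random Initial Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$ Kuramoto–Sakaguchi oscillators interact only through $m$ mediators, in a complete bipartite network with equal natural frequencies, unit weights and phase shift $\alpha\in(0,\pi/2)$. For $m<n$, Qin et al. found the threshold for local stability of phase-locked remote synchronization. We prove a global version that allows any ratio $m/n$ and does not require phase locking. If $m+n\cos2\alpha\le0$, almost no solution synchronizes remotely. If $m+n\cos2\alpha>0$, uniformly random initial phases synchronize remotely with probability at least $1-4e^{-c\min\{n,m\}}$, where $c>0$ depends only on an upper bound $\bar\alpha<\pi/2$ for $\alpha$. With a single mediator, the probability below the threshold is one. When one side has two oscillators and the other an even number, it is less than one for every $\alpha$.

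## I. INTRODUCTION

Two brain regions can oscillate in step although no fiber tract joins them. This effect, known as *remote synchronization*, has been traced to symmetries of the anatomical network [2], and it is reported to be stronger between regions with many common neighbors [3]. Qin, Cao, Anderson, Bassett and Pasqualetti [1] studied a model in which $n$ oscillators interact only through $m$ *mediators*. For $m<n$ they proved that phase-locked remote synchronization is locally exponentially stable if the phase shift $\alpha$ is below
$$\alpha_c=\arctan\sqrt{(n+m)/(n-m)},$$
and unstable if it is above. They left the case $\alpha=\alpha_c$ open. From simulations they conjectured that for $m>n$ remote synchronization is stable at every phase shift.

Local stability does not tell us whether a network that starts from disorder will synchronize. Nor does instability of the locked state exclude remote synchronization with unlocked mediators. We address both questions.

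**Related work**: Local stability in a star with two leaves and a detuned hub is treated in [4]. Synchronous and asynchronous states of larger stars are analyzed in [5]. The closest work after [1] is that of Pomés, Pietras and Montbrió [6], who allow the two sides different frequencies. They determine the linear stability of the locked state in finite networks. In the infinite-size reduction of Ott and Antonsen [7], they also find a linearly stable state in which only one side is synchronized. Our planar system (17) is a rescaled form of such reduced equations, and its equilibria correspond to these two states. To our knowledge, none of these works determines the fate of typical initial states in a finite network with general $n$ and $m$.

We use the Möbius description of identical oscillators and its logarithmic potential [8]–[10]. Lemma 1 is a Gauss–Bonnet argument, suggested by Wojtkowski's treatment of Gaussian thermostats [11]. The use of reversibility to produce families of periodic orbits is familiar from Josephson arrays [12].

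**Contributions**: All results concern identical oscillators and unit weights. First, for $m<n$ and $\alpha\ge\alpha_c$, remote synchronization has probability zero, whether locked or not. This settles the critical case. Second, below the threshold it fails with probability exponentially small in $\min\{n,m\}$, provided $\alpha$ stays away from $\pi/2$. No margin from $\alpha_c$ is needed. Third, the same bound holds for $m\ge n$, which gives a global form of the conjecture of [1] when both sides are large in terms of $\alpha$. Fourth, we prove almost global convergence below the threshold for $m=1$, and show that it fails for $m=2$ and even $n$.

**Paper organization**: Section II sets up the problem. Section III states and proves the main theorem. Section IV treats networks with a small side, and Section V lists what remains open. Four lemmas are proved in the Appendix.

**Notation**: $\mathbb S^1$ is the circle, $\mathbb D$ the open unit disc, and $\mathrm i$ the imaginary unit. A Möbius map is a conformal automorphism of $\mathbb D$, extended to its boundary. "Null" and "almost every" refer to Lebesgue measure on the torus.

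## II. PROBLEM FORMULATION

The mediated phases $\theta_1,\dots,\theta_n$ and the mediator phases $\phi_1,\dots,\phi_m$ obey
$$\dot\theta_j=\omega+\sum_{q=1}^m\sin(\phi_q-\theta_j-\alpha),\qquad \dot\phi_p=\omega+\sum_{k=1}^n\sin(\theta_k-\phi_p-\alpha),\tag{1}$$
with $\alpha\in(0,\pi/2)$. This is the model of [1] under its Assumption 1, without the restriction $m<n$. A rotating frame lets us take $\omega=0$. Equilibria, convergence and limit sets of (1) are understood modulo a common rotation of all phases.

**Definition 1 (Remote synchronization).** A side of the network *synchronizes* if all phase differences within it tend to $0$ in $\mathbb S^1$. A solution *synchronizes remotely* if the mediated side synchronizes. We write $\Pi$ for the probability of this event when the initial phases are independent and uniform.

A state is *generic* if the phases within each side are distinct. Almost every state is generic, and the flow preserves this property. Put $N=n+m$, $\beta=2\alpha$, $K=ne^{\mathrm i\alpha}+me^{-\mathrm i\alpha}$, and
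$$\Delta_\theta=m+n\cos\beta,\qquad \Delta_\phi=n+m\cos\beta.\tag{2}$$
If $m<n$, then $\Delta_\phi>0$, and $\Delta_\theta>0$ is equivalent to $\alpha<\alpha_c$. If $m\ge n$, then $\Delta_\theta>0$ for every $\alpha$.

Two equilibria have both sides synchronized: $e_1$, where $\theta_j-\phi_p=\arg K$, and $e_2$, where $\theta_j-\phi_p=\pi+\arg K$. As computed in [1], the Jacobian at $e_1$ has the eigenvalues
$$-|K|,\qquad -m\Delta_\theta/|K|\ \ (n-1\text{ times}),\qquad -n\Delta_\phi/|K|\ \ (m-1\text{ times}).\tag{3}$$
Those at $e_2$ are their negatives. System (1) keeps its form when the two sides are exchanged, and we often apply a statement in exchanged form.

## III. MAIN RESULTS

**Theorem 1 (Threshold for remote synchronization from random phases).** *Let $n\ge2$, $m\ge1$ and $\alpha\in(0,\pi/2)$.*

*(i) If $m+n\cos2\alpha\le0$, then $\Pi=0$.*

*(ii) For every $\bar\alpha<\pi/2$ there is $c=c(\bar\alpha)>0$ such that, if $\alpha\le\bar\alpha$ and $m+n\cos2\alpha>0$, then*
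$$\Pi\ge1-4e^{-c\min\{n,m\}}.$$
*More precisely, with at least this probability the mediated side synchronizes exponentially fast and the following holds. If $n+m\cos2\alpha>0$, the solution converges to $e_1$. If $n+m\cos2\alpha\le0$, the mean lifted phase of the mediators minus that of the mediated oscillators tends to $+\infty$.*

For example, let $m\le rn$ with $r<1$ fixed, so that $\alpha_c$ is bounded away from $\pi/2$. Then $\Pi\ge1-4e^{-c(r)m}$ on all of $(0,\alpha_c)$, and $\Pi=0$ on $[\alpha_c,\pi/2)$. In particular there is no exponentially stable remote synchronization at $\alpha=\alpha_c$. The last case of (ii) is the unlocked regime seen in the simulations of [1]. The constant $c$ comes from a compactness argument and is not explicit.

We use two standard facts.

* **(F1)** Call an equilibrium *linearly unstable* if its Jacobian has an eigenvalue with positive real part. The initial states whose solutions converge to such an equilibrium form a null set. This follows from the center-stable manifold theorem [13, Thm. III.7] and a countable covering.
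* **(F2)** A compact invariant set is *internally chain transitive* (ICT) if any two of its points are joined by chains of arbitrarily long orbit segments in the set, with arbitrarily small jumps. Limit sets of bounded orbits are ICT. An ICT set is connected, and the flow on it has no proper attractor or repeller. Suppose a continuous function increases strictly along orbits outside a compact invariant set $S$ and takes finitely many values on $S$. Then every ICT set lies in $S$. See [14, Secs. 5 and 6].

### A. Intermediate Results

Let $z_j=e^{\mathrm i\theta_j}$ and $w_p=e^{\mathrm i\phi_p}$, with averages $z$ and $w$. Put
$$u=me^{-\mathrm i\alpha}w,\qquad v=ne^{-\mathrm i\alpha}z,\qquad P=w\bar z=X+\mathrm iY .$$
Then $\dot\theta_j=\operatorname{Im}(u\bar z_j)$ and $\dot\phi_p=\operatorname{Im}(v\bar w_p)$, that is,
$$2\dot z_j=u-\bar uz_j^2,\qquad 2\dot w_p=v-\bar vw_p^2.\tag{4}$$
Each side therefore moves by Möbius maps [8], [9]. With $c_j=z_j(0)$ and $a(0)=\vartheta(0)=0$,
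$$z_j=e^{\mathrm i\vartheta}\frac{c_j+a}{1+\bar ac_j},\qquad \dot a=\tfrac12(1-|a|^2)ue^{-\mathrm i\vartheta},\qquad\dot\vartheta=\frac{2\operatorname{Im}(\bar a\dot a)}{1-|a|^2}.\tag{5}$$

Let $\Theta$ and $\Phi$ be the averages of continuous real lifts of the $\theta_j$ and of the $\phi_p$. Define real functions $f,g$ by $f(0)=g(0)=0$ and
$$\dot f+\mathrm i\dot\Theta=me^{-\mathrm i\alpha}P,\qquad\dot g+\mathrm i\dot\Phi=ne^{-\mathrm i\alpha}\bar P.\tag{6}$$
For a generic solution, (4) gives
$$\tfrac{d}{dt}\log|z_j-z_k|=-\tfrac12\operatorname{Re}(u\bar z_j+u\bar z_k).\tag{7}$$
So for $n\ge2$, the function $-f$ is, up to a constant, the average of $\log|z_j-z_k|$ over all pairs. Hence $f$ is bounded below, and $f\to\infty$ if the mediated side synchronizes. By (5),
$$f=\frac1n\sum_j\log\frac{|1+\bar ac_j|^2}{1-|a|^2},\qquad\Theta-\vartheta=\Theta(0)-\frac2n\sum_j\arg(1+\bar ac_j).\tag{8}$$

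Let $n\ge3$. At most one $|1+\bar ac_j|$ is small at a time, and it is at least $1-|a|$. Thus $f\to\infty$ if and only if $|a|\to1$. In that case (5) shows that every limit point of $(z_1,\dots,z_n)$ has at least $n-1$ equal entries.

Eliminating $P$ from (6) shows that $ne^{\mathrm i\beta}(f+\mathrm i\Theta)-m(g-\mathrm i\Phi)$ is constant. This gives two conservation laws:
$$m\Phi+n(\Theta\cos\beta+f\sin\beta)=\text{const},\tag{9}$$
$$(\Theta-\Phi)\sin\beta-\frac{\Delta_\phi}{m}f+\frac{\Delta_\theta}{n}g=\text{const}.\tag{10}$$

**Proposition 1 (One synchronized side locks the other).** *Let $n,m\ge1$, and consider a generic solution whose mediators synchronize.*

*(a) If $\Delta_\theta\ge0$ and $n\ge3$, then $f\to\infty$.*

*(b) If $\Delta_\theta>0$, the solution converges to $e_1$ or to a linearly unstable equilibrium.*

*Proof.* (a) For large $t$ we have $\dot a\ne0$ and $\arg\dot a=\arg w-\alpha-\vartheta$. Since the mediators synchronize, $\arg w-\Phi$ converges. By (8) and (9), $\Phi=-(n/m)\vartheta\cos\beta-H(a)$ for a smooth function $H$ on $\mathbb D$. Hence
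$$I_a=\arg\dot a+(\Delta_\theta/m)\,\vartheta+H(a)\tag{11}$$
converges as $t\to\infty$.

Suppose $|a|\not\to1$. Choose times $t_l$ with $t_{l+1}\ge t_l+2$ such that $a(t_l)$ converges in $\mathbb D$. Fix a smooth function $b$ equal to $0$ on $(-\infty,-1]$ with $b(0)=1$. On $[t_l,t_{l+1}]$ define the closed curve
$$\gamma(t)=a(t)+b(t-t_{l+1})\big(a(t_l)-a(t_{l+1})\big).$$
By (5), on the intervals $[t_{l+1}-1,t_{l+1}]$ the point $a$ stays in a fixed compact subset of $\mathbb D$, and $|\dot a|$ is bounded below for large $l$. So $\gamma$ is a regular curve in $\mathbb D$, and the quantity $I_\gamma$ of Lemma 1, with $\kappa=\Delta_\theta/m$, has oscillation tending to $0$. This contradicts Lemma 1.

(b) The limit set $\Lambda$ lies in the invariant manifold where all $\phi_p$ equal a common $\phi$. There the variables $y_j=\theta_j-\phi+\alpha$ satisfy
$$\dot y_j=-m\sin y_j-\sum_k\sin(y_k-\beta).\tag{12}$$
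At each point of $\Lambda$, at least $n-1$ of the $y_j$ coincide. This follows from (a) for $n\ge3$ and is trivial otherwise.

By (3), $e_1$ is a sink and $e_2$ a source of (12). If $\Lambda$ meets the circle $y_1=\dots=y_n$, it contains $e_1$ or $e_2$. By (F2) it then equals that point, and we are done.

Otherwise $\Lambda$, being connected, lies in one annulus, say $y_1=\eta+x$ and $y_2=\dots=y_n=\eta-x$ with $0<x<\pi$. There
$$\dot x=-m\sin x\cos\eta,$$
$$\dot\eta=-\big(m\sin\eta+n\sin(\eta-\beta)\big)\cos x+(n-2)\cos(\eta-\beta)\sin x .$$
Define $x^*\in(0,\pi)$ by $\cot x^*=(n-2)\sin\beta/\Delta_\theta$. Where $\dot x=0$ we have $\sin\eta=\pm1$, and so
$$\dot\eta=\pm\Delta_\theta\sin x\,(\cot x^*-\cot x),\qquad\ddot x=m\Delta_\theta\sin^2x\,(\cot x^*-\cot x).$$
Thus $\ddot x$ has the sign of $x-x^*$ at such points. Evaluating at the extrema of $x$ on the compact invariant set $\Lambda$ gives $\max_\Lambda x\le x^*\le\min_\Lambda x$. So $\Lambda$ is a single equilibrium, with $x=x^*$ and $\cos\eta=0$. Its Jacobian in the annulus has determinant $-m\Delta_\theta<0$, so it is linearly unstable. ∎

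It remains to show that one side does synchronize. Put
$$V_z=\frac1n\sum_j(z_j-z)^2,\qquad V_w=\frac1m\sum_p(w_p-w)^2 .$$
These are complex numbers. Call a state *$\epsilon$-spread* if $|V_z|\le\epsilon$ and $|V_w|\le\epsilon$ after arbitrary Möbius maps are applied to the two sides. The flow preserves this property, and Lemma 2 shows that it holds with high probability.

**Proposition 2 (Departure from incoherence).** *Let $2\le n\le m$ and $0<\epsilon\le\frac14\cos^3\alpha$.*

*(a) For almost every $\epsilon$-spread initial state, $X>0$ at some time.*

*(b) If $X(0)\ge X_0>0$ and $|V_z|,|V_w|\le\epsilon$ on $[0,T]$, then $X(t)\ge C_1$ and $f(t)\ge C_1t-C_2$ on $[0,T]$. The constants $C_1,C_2>0$ depend only on $n,m,\alpha,\epsilon,X_0$.*

*Proof.* Averaging (4) gives $2\dot z=u-\bar u(z^2+V_z)$ and $2\dot w=v-\bar v(w^2+V_w)$. Therefore
$$2\dot P=ne^{-\mathrm i\alpha}|z|^2+me^{\mathrm i\alpha}|w|^2-KP^2-ne^{\mathrm i\alpha}V_w\bar z^2-me^{-\mathrm i\alpha}\bar V_zw^2 .$$
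With $c_0=\cos\alpha-\epsilon>0$ and $R=n|z|^2+m|w|^2$, this yields
$$2\dot X\ge c_0R-\operatorname{Re}(KP^2).\tag{13}$$
Let $s=f+g$, so that $\dot s=\operatorname{Re}(KP)$. Since $P^2=2XP-|P|^2$,
$$2e^{-s}\tfrac{d}{dt}(e^sX)\ge c_0R+N|P|^2\cos\alpha.\tag{14}$$
Also $2|X\dot s|\le2N|X||P|\le N|P|^2\cos\alpha+NX^2/\cos\alpha$, and hence
$$2\dot X\ge c_0R-NX^2/\cos\alpha.\tag{15}$$

(a) Suppose a generic solution has $X\le0$ for all $t\ge0$. As $s$ is bounded below, (14) gives $\int_0^\infty R\,dt<\infty$. So $z\to0$, and $f,g$ are bounded by (6).

The divergence of (1) is $-n\dot f-m\dot g$. The Jacobian determinant $e^{-nf-mg}$ of the flow is therefore bounded below along this solution. If such initial states had positive measure, Egorov's theorem would give a subset of positive measure on which this bound and the convergence $z\to0$ are uniform. Its images would have measure bounded below while lying in shrinking neighborhoods of the compact null set $\{z=0\}$. This is impossible.

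(b) Since $R\ge2\sqrt{nm}\,X$, inequality (15) keeps $X$ above a positive constant. Next use $R\ge N|P|^2$ in (13), and put $r=-Y/X$. This gives $2\frac d{dt}\log X\ge XF(r)$, where
$$F(r)=-\epsilon N+N(2\cos\alpha-\epsilon)r^2+2(m-n)r\sin\alpha .$$
The function $F$ is convex. At $r_0=\frac12\cos\alpha$ it is nonnegative and has a slope $F_0>0$. Hence
$$2\tfrac d{dt}\log X\ge F_0(-Y-r_0X).$$
Since $\dot f=m(X\cos\alpha+Y\sin\alpha)$, we obtain
$$\frac d{dt}\Big(f+\frac{2m\sin\alpha}{F_0}\log X\Big)\ge\frac m2X\cos\alpha .$$
Integrating and using $X\le1$ proves the claim. ∎

Proposition 2 still allows one oscillator to stay away from the others forever. The next result excludes this almost surely, uniformly in the ratio $n/m$.

**Proposition 3 (The smaller side synchronizes).** *For every $\bar\alpha<\pi/2$ there is $\epsilon\in(0,1)$ with the following property. If $\alpha\le\bar\alpha$ and $1/\epsilon\le n\le m$, the mediated side synchronizes exponentially fast from almost every $\epsilon$-spread initial state.*

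*Proof.* Suppose not. Then there are parameters $\epsilon_l\to0$, $\alpha_l\le\bar\alpha$ and $1/\epsilon_l\le n_l\le m_l$, and sets $E_l$ of positive measure, consisting of generic $\epsilon_l$-spread states from which exponential synchronization fails. By Proposition 2(a) we may assume that $X$ becomes positive along each of these solutions.

Pass to a subsequence with $\alpha_l\to\alpha\in[0,\bar\alpha]$ and $n_l/m_l\to\rho\in[0,1]$. In this proof $\alpha$ and $\beta=2\alpha$ denote the limiting values, and we drop the index on $n,m$. We write $o(1)$ for a quantity that, along each solution from $E_l$, is eventually bounded by a number depending only on $l$ and tending to $0$.

*Step 1: the order parameters.* By Proposition 2(b), eventually $X>0$, and $f\to\infty$. So $\liminf|z|\ge1-2/n$. Define
$$\nu=\frac{n}{m|w|^2}\ge\frac nm,\qquad\chi=\arg P+\alpha,\qquad|\chi-\alpha|<\frac\pi2 .$$
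For large $l$, inequality (15) with $R\ge n|z|^2$ and $N\le2m$ gives $X^2\ge(n/3m)\cos^2\alpha$ eventually. Since $|w|\ge X$, eventually $\nu\le3/\cos^2\alpha$.

Let a prime denote $(m|w|)^{-1}d/dt$. The factor $m|w|=\sqrt{nm/\nu}$ is bounded below. The equations for $\dot z$ and $\dot w$ give
$$\frac{z'}z=\mathrm i\sin(\chi-\beta)+o(1),\qquad\frac{w'}w=\tfrac12\big(\nu e^{-\mathrm i\chi}-\rho e^{\mathrm i\chi}\big)+o(1).\tag{16}$$
So, up to errors $o(1)$,
$$\nu'=-\nu(\nu-\rho)\cos\chi,\qquad\chi'=-\tfrac12(\nu+\rho)\sin\chi-\sin(\chi-\beta).\tag{17}$$

Choose any one solution from each $E_l$, and let $\Lambda_l$ be the set of limit points of its $(\nu,\chi)$. Let $\Lambda$ be a Hausdorff limit of a subsequence of the $\Lambda_l$. By Gronwall's inequality, late stretches of bounded rescaled duration are $o(1)$-close to orbits of (17). Hence $\Lambda$ is invariant under (17). Cutting the solutions into stretches of duration between $T$ and $2T$, for any given $T$, shows that $\Lambda$ is ICT.

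By Lemma 3, $\Lambda$ is one of at most two equilibria. The choice of solutions was arbitrary. So, after shrinking $E_l$ and passing to a subsequence, all solutions from $E_l$ satisfy $(\nu,\chi)=(\nu_0,\chi_0)+o(1)$ for one equilibrium $(\nu_0,\chi_0)$. Write
$$e^{\mathrm i(\chi_0-\beta)}=\lambda+\mathrm i\Omega .$$
Lemma 3 gives $\lambda>0$ and shows that both quotients in (16) equal $\mathrm i\Omega+o(1)$.

*Step 2: individual oscillators.* The angle $x_j=\theta_j-\arg z$ satisfies
$$x_j'=\sin(\chi_0-\beta-x_j)-\sin(\chi_0-\beta)+o(1).\tag{18}$$
Without the error term, the right side has two zeros on the circle. They are $0$, with slope $-\lambda$, and $x^\dagger=\pi+2(\chi_0-\beta)\neq0$, with slope $\lambda$. So each $x_j$ eventually stays within $o(1)$ of one of them.

By (7), two oscillators near $0$ approach each other exponentially, while two oscillators cannot both remain near $x^\dagger$. Since exponential synchronization fails on $E_l$, exactly one oscillator stays near $x^\dagger$. After shrinking $E_l$ and relabeling, it is the first one.

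*Step 3: the case $\rho=1$.* Here Lemma 3 gives $(\nu_0,\chi_0)=(1,\alpha)$. Thus $|w|=1+o(1)$, and the angles $\phi_p-\arg w$ also satisfy (18). So all mediators but at most one approach each other.

After relabeling, the limit set of the solution lies in the invariant torus $\theta_2=\dots=\theta_n$, $\phi_2=\dots=\phi_m$. Use the coordinates $\psi=\phi_2-\theta_2$, $x=\theta_1-\theta_2$ and $y=\phi_1-\phi_2$ on it. As $l\to\infty$, the vector field on this torus, divided by $m$, converges in $C^1$ to
$$\big(-2\cos\alpha\sin\psi,\ \ \sin(\psi-\alpha-x)-\sin(\psi-\alpha),\ \ \sin(\psi+\alpha)-\sin(\psi+\alpha+y)\big).$$
The limit set is within $o(1)$ of $(0,x^\dagger,0)$ or of $(0,x^\dagger,x^\dagger)$. Both are hyperbolic equilibria of the limiting field, with an eigenvalue $\cos\alpha>0$.

For every $C^1$-close field, the only invariant set in a fixed small neighborhood of such a point is a hyperbolic equilibrium of the same index. So for large $l$, every solution from $E_l$ converges to a linearly unstable equilibrium. This contradicts (F1).

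*Step 4: the case $\rho<1$.* Now the solution need not converge, and we use an expanding cone. Replace $E_l$ by a forward image of a subset of positive measure, so that all the $o(1)$ bounds hold from time $0$.

Let $\mathcal U_\eta$ be the set of $\epsilon_l$-spread states at which $1-|z|$, $|\nu-\nu_0|$, $|\chi-\chi_0|$ and $|x_1-x^\dagger|$ are all less than $\eta$. Below, $\eta$ is small, $l$ is large in terms of $\eta$, and implied constants depend on neither.

Substitution shows that the variational equation of (1) has solutions
$$\delta\theta_j=\sigma+\operatorname{Im}(\xi\bar z_j),\qquad\delta\phi_p=\tau+\operatorname{Im}(\zeta\bar w_p),$$
where $\sigma,\tau\in\mathbb R$ and $\xi,\zeta\in\mathbb C$ obey
$$\dot\sigma=\operatorname{Im}(\bar\xi u),\quad\dot\xi=u\Big(\frac{\delta w}w-\mathrm i\sigma\Big),\quad\dot\tau=\operatorname{Im}(\bar\zeta v),\quad\dot\zeta=v\Big(\frac{\delta z}z-\mathrm i\tau\Big).$$
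Here
$$\delta z=\mathrm i\sigma z+\tfrac12\big(\xi-\bar\xi(z^2+V_z)\big),\qquad\delta w=\mathrm i\tau w+\tfrac12\big(\zeta-\bar\zeta(w^2+V_w)\big).$$
Define $h\in\mathbb R$ and $y=(y_1,y_2,Q)\in\mathbb R^2\times\mathbb C$ by
$$\xi=(y_1-\mathrm ih)\frac z{|z|},\qquad\zeta=Q|w|e^{-\mathrm i\alpha}\frac z{|z|},\qquad y_2=\sigma-\tau-h,$$
and put $G=\frac12e^{-\mathrm i\beta}(Q-|w|^2e^{2\mathrm i\chi_0}\bar Q)$.

In $\mathcal U_\eta$, the following relations hold up to errors $O(\eta)(|h|+|y|)$. First,
$$\frac{\delta z}z=\mathrm i(\sigma-h),\qquad\frac{\delta w}w=\mathrm i\tau+(\lambda-\mathrm i\Omega)G,\qquad\delta x_1=h(1-\cos x^\dagger)-y_1\sin x^\dagger.\tag{19}$$
Next, $\sigma'=\lambda h+\Omega y_1$ and $\tau'=-\rho\operatorname{Im}Q$. Using (16) to differentiate the frame, we get
$$h'=\lambda h+\Omega y_1+\lambda y_2-\operatorname{Im}G$$
and
$$y_1'=\Omega y_2+\operatorname{Re}G,\qquad y_2'=-\lambda y_2+\operatorname{Im}G+\rho\operatorname{Im}Q,\qquad Q'=-\mathrm i\Omega Q+\mathrm i\nu_0y_2.\tag{20}$$
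If $\nu_0>0$, we may replace $|w|^2$ by $\rho/\nu_0$ in $G$ within the same error.

Lemma 4 now gives a Euclidean norm and a number $\lambda_1<\lambda$ such that
$$\|y\|'\le\lambda_1\|y\|+O(\eta)(|h|+\|y\|),\qquad h'=\lambda h+O(\|y\|)+O(\eta)|h| .$$
Choose $\gamma>0$ small, and then $\eta$ much smaller. On the boundary $\|y\|=\gamma h>0$ we have
$$(\|y\|-\gamma h)'\le\big((\lambda_1-\lambda)\gamma+O(\gamma^2)+O(\eta)\big)h<0.$$
So the cone $\|y\|\le\gamma h$ is forward invariant while the solution stays in $\mathcal U_\eta$. Inside the cone, $h'\ge\lambda h/2$. By (19), inside the cone we also have
$$\delta x_1\ge\tfrac12(1-\cos x^\dagger)h,\qquad\big|\delta|z|\big|+|\delta\nu|+|\delta\chi|=O(h).\tag{21}$$

Let $\mathcal V$ be the vector field $\delta\theta_j=1-\cos x_j$, $\delta\phi_p=0$. It corresponds to $h=\sigma=1$ and $y=0$. Its flow moves the mediated side by Möbius maps, so it preserves $\epsilon_l$-spread states.

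Suppose an integral arc of $\mathcal V$ in $\mathcal U_\eta$ joins two distinct points of $E_l$, and transport this arc by the flow of (1). As long as it stays in $\mathcal U_\eta$, its tangent vectors stay in the cone. By (21), $x_1$ is monotone along the arc, and the variation of $(|z|,\nu,\chi)$ along it is at most a constant times the increment of $x_1$.

That increment is $o(1)$, because both end points satisfy $x_1=x^\dagger+o(1)$. So the arc lies in $\mathcal U_{\eta/2}$, and by continuity it never leaves $\mathcal U_\eta$. But then $h$ grows exponentially, uniformly along the arc, and (21) makes the increment of $x_1$ unbounded. This is a contradiction.

Hence $E_l$ meets each such arc at most once. Since $\mathcal V\ne0$ on $\mathcal U_\eta$, Fubini's theorem in flow boxes of $\mathcal V$ shows that $E_l$ is null, contrary to its choice. ∎

### B. Proof of Theorem 1

(i) If $\Delta_\theta\le0$, then $m<n$ and $\Delta_\phi>0$. Consider a generic solution that synchronizes remotely. By Proposition 1(b) with the sides exchanged, it converges to $e_1$ or to a linearly unstable equilibrium.

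Suppose it converges to $e_1$. Then $\Theta-\Phi$ is bounded and $f\to\infty$. Also $\dot g\to n\Delta_\phi/|K|>0$, so $g$ is bounded below. Since $\Delta_\phi>0\ge\Delta_\theta$, the left side of (10) tends to $-\infty$, which is impossible. The remaining solutions form a null set by (F1), so $\Pi=0$.

(ii) Take $\epsilon$ from Proposition 3 and put $c=\epsilon^2/(32\pi^2)$. If $\min\{n,m\}<1/\epsilon$, the claimed bound is negative and there is nothing to prove. Otherwise, by Lemma 2, the initial state is $\epsilon$-spread with probability at least $1-4e^{-c\min\{n,m\}}$. For almost every such state, Proposition 3 or its exchanged form shows that a side of size $\min\{n,m\}$ synchronizes exponentially.

Suppose $\Delta_\phi>0$. Then Proposition 1(b) applies, whichever side has synchronized. By (F1), almost all of these solutions converge to $e_1$. The convergence is exponential by (3).

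Suppose $\Delta_\phi\le0$. Then $m>n$, so it is the mediated side that synchronizes, and $f\to\infty$. The function $g$ is bounded below. If $\Delta_\phi=0$, then moreover $g\to\infty$, by Proposition 1(a) with the sides exchanged. Whether $\Delta_\phi$ is negative or zero, (10) gives $\Phi-\Theta\to+\infty$. ∎

## IV. NETWORKS WITH A SMALL SIDE

The bound in Theorem 1(ii) says nothing when one side is small. The next theorem covers several such networks, and shows that the bound cannot be replaced by $\Pi=1$ in general.

**Theorem 2 (Small sides).** *Let $n\ge2$ and $\alpha\in(0,\pi/2)$.*

*(i) If $m=1$ and $\alpha<\alpha_c$, almost every solution converges exponentially to $e_1$.*

*(ii) If one of $n,m$ equals $2$ and the other is even, there is a nonempty open set of initial states whose phase differences are periodic and for which neither side synchronizes. In particular $\Pi<1$.*

*(iii) If $m\ge n$ and $m>16\pi/\cos^3\alpha$, the mediated side synchronizes exponentially from a nonempty open set of initial states.*

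*Proof.* (i) A single mediator is trivially synchronized. Apply Proposition 1(b), (F1) and (3).

(ii) By symmetry, let $m=2$ and let $n$ be even. The involution $(\theta,\phi_1,\phi_2)\mapsto(\theta,\phi_2+\pi,\phi_1+\pi)$ reverses time in (1). Its fixed set is the hypersurface $\phi_1-\phi_2=\pi$. A solution that meets this hypersurface at times $t_1<t_2$ therefore has period $2(t_2-t_1)$.

Consider the invariant set on which half of the $\theta_j$ equal $\Theta+x$, the other half equal $\Theta-x$, and $\phi_{1,2}=\Phi\pm y$. With $\psi=\Phi-\Theta$,
$$\dot x=-m\sin x\cos y\cos(\psi-\alpha),\qquad\dot y=-n\sin y\cos x\cos(\psi+\alpha),$$
and $\dot\psi$ is a smooth multiple of $\cos x\cos y$. The linearization at $x=y=\psi=\pi/2$ is
$$\dot{\tilde x}=m\tilde y\sin\alpha,\qquad\dot{\tilde y}=-n\tilde x\sin\alpha,\qquad\dot{\tilde\psi}=0 .$$
This is a rotation in $(\tilde x,\tilde y)$. So a solution that starts at $y=\psi=\pi/2$, with $x\neq\pi/2$ close to $\pi/2$, crosses $y=\pi/2$ transversally at least twice.

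Both crossings persist for all nearby initial states in the full torus, so all those solutions are periodic. A generic periodic solution synchronizes neither side.

(iii) Let $\epsilon=\frac14\cos^3\alpha$. The phases $\phi_p=2\pi(p-\frac12)/m$ have discrepancy $D=1/(2m)$ in the sense of Lemma 2, and $8\pi D<\epsilon$. Choose a small open set of nearby mediator states on which $8\pi D<\epsilon$ and $|w|$ is bounded below by a positive number. For these, $|V_w|\le\epsilon$ at all times.

Start the $\theta_j$ close to $\arg w$, so that $X(0)$ is bounded below by a positive number. Put $d=\max_{j,k}|z_j-z_k|$. As long as $d\le\epsilon$, we have $|V_z|\le d^2\le\epsilon$, and Proposition 2(b) applies. Then (7) gives
$$d(t)\le d(0)\exp\Big(C_2-C_1t+m\int_0^td\Big).$$
For small $d(0)$, a continuity argument yields $d(t)\le2d(0)e^{C_2-C_1t}$ for all $t\ge0$. ∎

## V. CONCLUSION

For identical oscillators on a complete bipartite network, the sign of $m+n\cos2\alpha$ separates two regimes. When it is not positive, remote synchronization has probability zero. When it is positive, remote synchronization is overwhelmingly likely once both sides are large in terms of $\alpha$.

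Two questions remain open here. First, (3) and Theorem 2(iii) show that $\Pi>0$ whenever $m+n\cos2\alpha>0$, except possibly when $n+m\cos2\alpha\le0$ and $m\le16\pi/\cos^3\alpha$. These exceptions are finitely many pairs $(n,m)$ for each $\alpha$, and we do not settle the conjecture of [1] for them. Second, we do not know whether $m+n\cos2\alpha>0$ implies $\Pi=1$ when $n,m\ge3$.

## APPENDIX

**Lemma 1.** *Let $\kappa\ge0$, let $H:\mathbb D\to\mathbb R$ be continuous, and let $\gamma:[t_0,t_1]\to\mathbb D$ be a $C^1$ curve with $\dot\gamma\ne0$ and $\gamma(t_0)=\gamma(t_1)$. Then*
$$I_\gamma(t)=\arg\dot\gamma(t)+\kappa\int_{t_0}^t\frac{2\operatorname{Im}(\bar\gamma\dot\gamma)}{1-|\gamma|^2}\,dt+H(\gamma(t))$$
*has oscillation at least $\pi$ on $[t_0,t_1]$, where the argument is taken continuous.*

*Proof.* Since $\gamma$ is locally injective, there is a shortest nontrivial subinterval at whose ends $\gamma$ takes the same value. On it $\gamma$ is a simple loop with at most one corner. Suppose the loop runs counterclockwise.

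By the theorem of turning tangents [15, Sec. 4-5], the increment of $\arg\dot\gamma$ plus the exterior angle at the corner equals $2\pi$. The exterior angle is at most $\pi$, so the increment is at least $\pi$. By Green's theorem, the integral over the loop equals the integral of $4(1-|a|^2)^{-2}$ over the enclosed region, which is positive. The term $H$ returns to its value. So $I_\gamma$ increases by at least $\pi$. For a clockwise loop all signs are reversed. ∎

**Lemma 2.** *Let $D$ be the supremum distance between the empirical distribution function of $\theta_1,\dots,\theta_n\in[0,2\pi)$ and the uniform one. Then $|V_z|\le8\pi D$ after any Möbius map. Consequently, a uniformly random state is $\epsilon$-spread with probability at least $1-4\exp\big(-\epsilon^2\min\{n,m\}/(32\pi^2)\big)$.*

*Proof.* Let $M$ be a Möbius map and $k\in\{1,2\}$. The function $\theta\mapsto M(e^{\mathrm i\theta})^k$ has mean $M(0)^k$ and total variation $2\pi k$. Integration by parts gives
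$$\Big|\frac1n\sum_jM(z_j)^k-M(0)^k\Big|\le2\pi kD.$$
Since $V_z=\frac1n\sum_jz_j^2-z^2$, the first claim follows. For the second, apply the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(D>x)\le2e^{-2nx^2}$ [16] to each side, with $x=\epsilon/(8\pi)$. ∎

**Lemma 3.** *Let $\alpha\in[0,\pi/2)$ and $\rho\in[0,1]$. Put $\nu^*=-2\cos\beta-\rho$ and $\chi^*=\arg(\rho+e^{\mathrm i\beta})$. Every ICT set $\Lambda$ of (17) in the half-strip $\nu\ge\rho$, $|\chi-\alpha|\le\pi/2$ is the point $(\rho,\chi^*)$ or, if $\nu^*>\rho$, possibly the point $(\nu^*,\pi/2)$. At these points,*
$$\cos(\chi-\beta)>0,\qquad\nu e^{-\mathrm i\chi}-\rho e^{\mathrm i\chi}=2\mathrm i\sin(\chi-\beta).\tag{22}$$

*Proof.* The edge $\nu=\rho$ is invariant, and on it $\chi'=-|\rho+e^{\mathrm i\beta}|\sin(\chi-\chi^*)$. Since $\chi^*\in[\alpha,\beta]$, the only compact invariant subset of the edge within the half-strip is $(\rho,\chi^*)$.

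If $\alpha=0$, then $\chi'=-(1+\frac12(\nu+\rho))\sin\chi$. This forces $\chi=0$ on $\Lambda$, and then $\nu=\rho$.

Let $\alpha>0$, and write
$$\chi'=-\tfrac12(\nu-\nu^*)\sin\chi+\sin\beta\cos\chi.$$
On $\nu>\rho$, choose $\ell(\nu)>0$ with
$$\frac{d}{d\nu}\log\ell=\frac{\nu^*-\nu}{2\nu(\nu-\rho)},$$
and put $L=\ell(\nu)\sin\chi$. Then $L'=\ell(\nu)\sin\beta\cos^2\chi$. So $L$ increases strictly along nonconstant orbits off the edge. The only possible equilibrium off the edge is $(\nu^*,\pi/2)$.

If $\nu^*>\rho$, then $\ell\to0$ as $\nu\downarrow\rho$, so $L$ extends continuously by $0$ to the edge. By (F2), $\Lambda$ lies in the edge or equals $(\nu^*,\pi/2)$.

If $\nu^*\le\rho$, suppose $\Lambda$ contains an orbit off the edge. By LaSalle's principle its backward limit set lies in the edge, so the orbit tends to $(\rho,\chi^*)$ as time tends to $-\infty$. When $\nu^*<\rho$, we have $\ell\to\infty$ and $\sin\chi^*>0$, so $L\to+\infty$. When $\nu^*=\rho$, we have $\chi^*=\pi/2$ and $\ell$ is decreasing, so $L$ tends to its supremum. Both contradict the strict increase of $L$.

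Finally, $\cos(\chi-\beta)$ equals $(1+\rho\cos\beta)/|\rho+e^{\mathrm i\beta}|$ at the first point and $\sin\beta$ at the second. Both values are positive. The identity in (22) combines $(\nu-\rho)\cos\chi=0$ with $\chi'=0$. ∎

**Lemma 4.** *Let $\rho<1$, and let $(\nu_0,\chi_0)$ be one of the points in Lemma 3. In (20), let $|w|^2=\rho/\nu_0$ if $\nu_0>0$, and let $|w|^2\in[0,1]$ be arbitrary if $\nu_0=0$. Then there are a Euclidean norm and a number $\lambda_1<\lambda$ such that (20) implies $\|y\|'\le\lambda_1\|y\|$.*

*Proof.* If $\nu_0=0$, then $\rho=\Omega=0$ and $\lambda=1$. Since $|G|\le|Q|$, the standard norm works with $\lambda_1=\frac12$.

If $\nu_0>0$, then (20) has constant coefficients, and it suffices to show that its eigenvalues have real part less than $\lambda$. Write $Q=q_1+\mathrm iq_2$. Multiplying the identity in (22) by $\lambda+\mathrm i\Omega$ gives
$$\nu_0G=\mathrm i\Omega(\lambda+\mathrm i\Omega)\bar Q+\mathrm i\nu_0e^{-\mathrm i\beta}q_2 .$$
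With $J=\nu_0y_2-\Omega q_1$, system (20) yields
$$q_1'=\Omega q_2,\qquad q_2'=J,\qquad J'=-\lambda J+\nu_0(\rho+\cos\beta)q_2 .$$
The variable $y_1$ does not appear on any right side. So the eigenvalues are $0$, $0$ and the roots of
$$\mu^2+\lambda\mu-\nu_0(\rho+\cos\beta).$$
If $\rho+\cos\beta\le0$, these roots have nonpositive real parts. Otherwise $\nu^*<\rho$, so $\nu_0=\rho$ and $\lambda=(1+\rho\cos\beta)/k_0$, where $k_0=|\rho+e^{\mathrm i\beta}|$. The roots are then $-k_0$ and $\lambda-(1-\rho^2)/k_0$, both less than $\lambda$. ∎
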